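# A Decidability Dichotomy for Guarded Graph Generating Dependencies under Edit Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Generating Dependencies (GGDs) combine the generation of vertices and edges with threshold constraints on distances between property values. We determine which edit distances allow reasoning with *guarded* GGDs, in which each distance constraint, and the interface between source and target, is confined to one vertex or one edge with its endpoints. Recursion is unrestricted. Fix an integer metric table of edit costs on a finite alphabet with at least two letters. Over finite graphs, satisfiability and implication are Ackermann-complete if the table forbids insertions and deletions and meets a decidable symmetry condition. For every other such table, both problems are undecidable. In particular, they are decidable for Hamming distance and undecidable for Levenshtein distance. The lower bounds need only one-vertex sources and one-edge targets. We also prove Ackermann-completeness for the symmetric difference of finite sets, and undecidability for Jaccard distance and numerical difference.

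## 1. Introduction

Integrity constraints on real data often have to tolerate small differences between values. For property graphs, Shimomura, Fletcher and Yakovets introduced GGDs for this purpose [1]. A GGD requires every match of a source pattern to extend to a match of a target pattern, and either side may compare distances between property values with thresholds.

For example, a sequence archive may require that "every sample has a *derived-from* edge to a sample whose sequence is within distance 2 of its own". It may also require that "two samples joined by such an edge, within distance 1 and from the same laboratory, belong to a common batch". Before using such rules, one wants to know whether they are consistent (*satisfiability*) and whether one follows from the others (*implication*).

Shimomura, Yakovets and Fletcher approach these problems with a chase, and their algorithms rely on its termination [2]. The first rule above already makes the chase run forever. For dependencies without distances, the standard remedy is *guardedness*, which gives decidability with no termination assumption. We ask whether this remedy still works when the distance is an actual string metric.

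We answer the question for every edit distance given by an integer metric cost table on a finite alphabet with at least two letters (Theorem 1), and for three other common measures (Theorem 2). Graphs are finite, and one fixed distance is used for all attributes.

| Distance | Satisfiability and implication of guarded GGDs |
|---|---|
| Substitutions only, balanced costs (e.g. Hamming) | Ackermann-complete |
| Substitutions only, unbalanced costs | undecidable |
| Insertions and deletions allowed (e.g. Levenshtein) | undecidable |
| Symmetric difference of finite sets | Ackermann-complete |
| Jaccard distance, numerical difference | undecidable |

Balance is a symmetry condition defined in Section 5, and small changes to a table can destroy it. The DNA table with cost 1 for transitions and cost 2 for transversions is decidable. The same table with one nucleotide removed is undecidable.

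## 2. Related Work

### 2.1. Relational Data Dependencies

Implication of tuple-generating dependencies is undecidable [3]. For guarded and frontier-guarded dependencies it is 2EXPTIME-complete [4, 5], and finite and infinite instances give the same answers [6]. These results involve no interpreted distance.

Distance thresholds appear in differential dependencies [7], and generic similarity predicates appear in matching dependencies [8]. Neither class generates tuples. Similarity inclusion dependencies do, and Kaminsky, Pena and Naumann study their discovery [9].

### 2.2. Graph Dependencies

GGDs extend graph entity dependencies [10] and graph differential dependencies [11]. Their expressive power is compared with that of other constraint languages in [12].

The closest work to ours is [2]. It argues that satisfiability is undecidable for unrestricted GGDs. It also states coNP bounds for weakly acyclic satisfiability and for implication, the latter on the premise that the chase terminates. We use none of these statements. Our undecidability results have a different cause, since they hold for rule shapes that are decidable without distances.

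### 2.3. Concrete Domains and Proof Techniques

Description logics with concrete domains also combine recursive axioms with interpreted values. Decidability is known for domains with amalgamation and compactness properties [13] and for ordered domains such as the integers [14, 15]; see [16] for a recent treatment. Arithmetic is known to cause undecidability [17], and our numerical case is an instance of that phenomenon. We know of no result in this line that covers Hamming or edit distance.

Several of our tools have precedents. Atoms are analogous to the irreducible factors of Graham and Winkler [18]. Alternating strings are familiar extremal examples in sequence reconstruction [19]. Treating large quantities as infinite recalls Rackoff's argument [20], and checking large counters with smaller ones goes back to Stockmeyer [21].

## 3. Preliminaries

A **property graph** consists of vertices and directed edges, together called objects. Each object has a finite set of labels and a finite partial map from attributes to values. Graphs are finite unless stated otherwise. A **graph pattern** is a nonempty graph whose objects are variables, each with a set of required labels; the empty set is the wildcard. A **match** is a homomorphism that respects the required labels.

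Let $\Lambda$ be a finite alphabet with $|\Lambda|\ge2$. A **cost table** $w$ is an integer-valued metric, either on $\Lambda\cup\{\varepsilon\}$ (a table *with indels*) or on $\Lambda$ (an *indel-free* table). Substituting $b$ for $a$ costs $w(a,b)$. If the table has indels, inserting or deleting $a$ costs $w(a,\varepsilon)$.

The **edit distance** $\delta(x,y)$ is the least cost of turning $x$ into $y$, or equivalently the least cost of an alignment [22]. For an indel-free table it equals $\sum_i w(x_i,y_i)$ if $|x|=|y|$, and $\infty$ otherwise.

Put $F_0(n)=n+1$ and $F_{i+1}(n)=F_i^{\,n+1}(n)$, where the exponent denotes iteration, and let $F_\omega(n)=F_n(n)$. The class **Ackermann** consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. It is closed under complement and absorbs elementary overhead in running time. Completeness refers to primitive recursive reductions [23].

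We use four known results.

- **(R1)** Halting of deterministic counter machines started with zero counters is r.e.-complete [24]. These machines simulate Turing machines with elementary overhead. Hence every problem in Ackermann has a primitive recursive reduction to pairs $(M,n)$ such that $M$ halts within $F_n(n)$ steps on yes-instances and never halts on no-instances.
- **(R2)** There is a primitive recursive $p$ with the following property. If $d\le n$ and $v_0>v_1>\cdots$ is lexicographically decreasing in $\mathbb N^d$, with the entries of $v_i$ at most $n^{i+1}$, then the sequence has length at most $F_\omega(p(n))$ [25, 23].
- **(R3)** Every monadic second-order (MSO) property of labelled infinite trees of a fixed degree is recognized by a nondeterministic parity automaton. The automaton, and its states with nonempty language, are computable in primitive recursive time [26].
- **(R4)** Every satisfiable sentence of guarded negation logic has a finite model [6]. This logic is built from atoms with $\wedge$, $\vee$ and $\exists$. It allows $\neg\psi$ when $\psi$ has at most one free variable, or in conjunction with an atom that contains all free variables of $\psi$.

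## 4. Guarded GGDs: Syntax and Semantics

A **differential constraint** on a pattern has one of the forms

$$\delta(x.A,c)\bowtie t,\qquad \delta(x.A,x'.B)\bowtie t,\qquad x=x',\qquad x\ne x'.$$

Here $x,x'$ are variables, $c$ is a constant, $t\in\mathbb N$, and $\bowtie$ is one of $<,\le,=,\ne,\ge,>$. A constraint that mentions a missing attribute is false.

A **GGD** is an expression $Q_s,\phi_s\to Q_t,\phi_t$, where $\phi_s$ and $\phi_t$ are finite sets of constraints on the patterns $Q_s$ and $Q_t$. It holds in a graph if every match of $Q_s$ satisfying $\phi_s$ agrees, on the shared variables, with some match of $Q_t$ satisfying $\phi_t$.

A **cell** is a vertex, or an edge together with its endpoints. That vertex or edge is the *centre* of the cell. A GGD is **guarded** if

1. the variables of each constraint lie in one cell of its pattern, and
2. the shared variables form a common cell of $Q_s$ and $Q_t$.

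If the shared variables are merely contained in a cell of $Q_s$, that cell can be added to $Q_t$ without changing the meaning. The patterns themselves are arbitrary, so this class is a graph counterpart of the frontier-guarded dependencies. Both rules of the introduction belong to it.

A guarded GGD is **simple** if its source is one vertex and its target is that vertex, alone or with one outgoing edge.

## 5. Properties of Edit Distances

**Atoms.** Let $w$ be indel-free. Products of metric spaces carry the sum metric. A set $A\subseteq\Lambda$ with at least two letters is an *atom* if every isometric embedding of $A$ into a power $\Lambda^n$ varies in only one position. An atom is *maximal* if it is not isometric to a proper subset of an atom. A metric space is *transitive* if its isometries can move any point to any other.

A cost table is **balanced** if it is indel-free and all its maximal atoms are transitive. This condition is decidable, because an embedding of $A$ varies in at most $\sum_{p,q\in A}w(p,q)$ positions.

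**Example 1.**

(a) Strings at pairwise Hamming distance 1 all differ in the same position. So for unit costs $\Lambda$ is the only maximal atom, and the table is balanced.

(b) On $\{\mathtt A,\mathtt G,\mathtt C,\mathtt T\}$, let $w(\mathtt A,\mathtt G)=w(\mathtt C,\mathtt T)=1$, and let all other substitutions cost 2. In an embedding, the images of $\mathtt A$ and $\mathtt G$ differ in one position, where they hold a pair of cost 1. The image of $\mathtt C$ is equidistant from them, so in that position it holds a letter outside the pair. This uses up its whole distance 2, and the same holds for $\mathtt T$. Thus the alphabet is an atom and the table is balanced. Without $\mathtt T$ the alphabet is still an atom, but no isometry moves $\mathtt C$, so the table is unbalanced.

(c) On $\{0,1,2\}$ with $w(i,j)=|i-j|$, the embedding $00,01,11$ shows that the only atoms are $\{0,1\}$ and $\{1,2\}$. The table is balanced although the alphabet is not transitive.

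**Lemma 1.** *For an indel-free table, there is an isometric embedding $\iota$ of $\Lambda$ into a product $K=A_1\times\dots\times A_r\subseteq\Lambda^r$ of maximal atoms.*

*Proof.* We embed every nonempty $Y\subseteq\Lambda$ in such a product, by induction on the sum of its pairwise distances. Singletons are trivial, and an atom embeds in a maximal atom. Any other $Y$ has an embedding that varies in at least two positions. The letters used in any one position then form a set with a smaller distance sum. Apply the induction hypothesis to each position. ∎

**Squares.** Applying $\iota$ letter by letter gives a string of length $n$ a total of $rn$ coordinates, which we call *slots*. Each slot ranges over one factor of $K$. Fix a maximal atom $A$ and distinct $a,b\in A$, and define two relations on strings.

- $\mathrm{Ln}(x,x')$ holds if some isometric embedding $f:A\to\Lambda^*$ has $f(a)=x$ and $f(b)=x'$.
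- $\mathrm{Sq}(x,x',y,y')$ holds if some isometric embedding $f:A\times A\to\Lambda^*$ has $f(a,a)=x$, $f(b,a)=x'$, $f(a,b)=y$ and $f(b,b)=y'$.

Each is a conjunction of distance constraints, with existential variables for the other values of $f$.

**Lemma 2.** *(i) An isometric embedding of $A$ into $\Lambda^*$ varies in exactly one slot, and maps $A$ isometrically onto the factor of that slot.*

*(ii) If $\mathrm{Sq}(x,x',y,y')$ holds, then $x,x'$ differ in exactly one slot $i$, the strings $y,y'$ differ only in slot $i$, and $x',y'$ agree in slot $i$.*

*Proof.* (i) Composing with $\iota$ embeds $A$ in a power of $\Lambda$, so only one slot varies. Its factor is an atom, so the map is onto by maximality of $A$.

(ii) By (i), $f(\cdot,a)$ varies in one slot $i$ and $f(a,\cdot)$ varies in one slot $j$. If $i=j$, they have the same image, contradicting injectivity of $f$. So $x'$ and $y$ differ in exactly the two slots $i$ and $j$. Again by (i), $y'$ differs from each of them in one slot. Since $y'\ne x$, it arises from $x$ by making both changes. ∎

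**Ladders.** Now let $w$ have indels. Choose letters $a\ne b$ with $\alpha=w(a,\varepsilon)\le\beta=w(b,\varepsilon)$. *Level $n$* consists of the two alternating strings $u_n=aba\cdots$ and $v_n=bab\cdots$ of length $n$.

The *weight* of a string is its distance from $\varepsilon$. Of two strings on different levels, the shorter is a substring of the longer, so their distance is the difference of their weights. We call the pairs $\{u_{n+1},v_{n-1}\}$ and $\{v_{n+1},u_{n-1}\}$ *opposite at $n$*.

**Lemma 3.** *Let $n>2\beta$ and $\delta(z,u_n)+\delta(z,v_n)\le2\beta$. Then some pair $\{x,y\}$ opposite at $n$ satisfies*

$$\delta(z,x)+\delta(z,y)\le\delta(z,u_n)+\delta(z,v_n).$$

*Proof.* Optimal alignments of $z$ with $u_n$ and with $v_n$ contain at most $2\beta<n$ edits in total. So some letter $c$ of $z$ is matched without an edit in both. Cut the alignments there, writing $u_n=u'cu''$ and $v_n=v'cv''$. The number $h=|u'|-|v'|$ is odd, and $u'cv''=u_{n+h}$ and $v'cu''=v_{n-h}$. Exchanging the right halves of the two alignments gives

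$$\delta(z,u_{n+h})+\delta(z,v_{n-h})\le\delta(z,u_n)+\delta(z,v_n)\le2\beta .$$

If $|h|\ge3$, the longer of these two strings has at least two more copies of each letter. Their distance then exceeds $2\beta$, contradicting the triangle inequality. So $h=\pm1$. ∎

Computing weights gives the following distances.

- If $n$ is odd, each string on level $n\pm1$ has distances $\alpha$ and $\beta$ to the two strings on level $n$. Any string on level $n-1$ is at distance $\alpha+\beta$ from any string on level $n+1$.
- If $n$ is even, $u_{n+1}$ and $v_{n-1}$ are at distance $\alpha$ from both strings on level $n$, while $v_{n+1}$ and $u_{n-1}$ are at distance $\beta$. Distances between levels $n-1$ and $n+1$ are the corresponding sums.

For $n>2\beta$, the triangle inequality and Lemma 3 with $z=u_n$ now show that $\delta(u_n,v_n)$ is $2\alpha$ for even $n$ and $\alpha+\beta$ for odd $n$.

A *rung* $R_n$ lists level $n$ with the lighter string first. If the weights are equal, either order is a rung. Above level $2\beta$, the distance matrix of consecutive rungs does not depend on these choices and is unchanged when all levels increase by 2.

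**Lemma 4.** *Let $n>2\beta+1$ and $s=\pm1$. If $R_{n-s},R_n,(z_1,z_2)$ has the same distance matrix as $R_{n-s},R_n,R_{n+s}$, then $(z_1,z_2)$ is a rung of level $n+s$.*

*Proof.* Suppose first that $n$ is odd or $\alpha=\beta$. Each $z_i$ has distance sum $\alpha+\beta$ to level $n$, and distance $\alpha+\beta$ to both strings on level $n-s$. By Lemma 3 it is at distance 0 from a string on level $n+s$. The two strings there have equal weight and $z_1\neq z_2$, which proves the claim.

Now let $n$ be even and $\alpha<\beta$. For $\gamma\in\{\alpha,\beta\}$, let $x_\gamma$, $y_\gamma$ and $z_\gamma$ be the members of level $n-s$, of level $n+s$ and of $\{z_1,z_2\}$, respectively, at distance $\gamma$ from level $n$. Lemma 3 provides $\gamma'\in\{\alpha,\beta\}$ with

$$\delta(z_\gamma,y_{\gamma'})\le2\gamma-\delta(z_\gamma,x_{\gamma'})=\gamma-\gamma'.$$

Hence $z_\alpha=y_\alpha$. Also, either $z_\beta=y_\beta$ or $\delta(z_\beta,y_\alpha)\le\beta-\alpha$. The latter is impossible because $\delta(z_\beta,z_\alpha)=\alpha+\beta$. ∎

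## 6. The Elimination Procedure

In place of a chase, we start from all possible facts and discard those whose requirements cannot be met. The procedure works on the following intermediate language, which we also use for the lower bounds.

**Programs.** A *program* is a finite set of clauses

$$P(\bar x)\Leftarrow\psi,\ P_1(\bar z_1),\dots,P_r(\bar z_r).$$

The variables range over values, those in $\bar x$ are distinct, and $\psi$ is a conjunction of distance constraints. We write $x=y$ for $\delta(x,y)=0$ and $x\ne y$ for $\delta(x,y)>0$.

A set $S$ of facts *supports* a fact if that fact is the head of a clause instance whose constraint is true and whose body facts lie in $S$. A *solution* is a set that supports each of its members, so circular support is allowed. A program is *(finitely) solvable* if some (finite) solution contains the nullary fact $\mathsf{Start}$.

### 6.1. An Order on Tuples

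Fix a finite transitive space $K$ with integer distances and at least two points. Consider a program without constants, with thresholds at most $T$, and with arities and numbers of variables per clause at most $k\ge1$.

A *sheet* is a copy of the space of sequences over $K$ that are eventually equal to a fixed base point, with the sum metric. Let $\mathbb X$ be the union of sheets $0,1,2,\dots$, at infinite distance from each other. We regard each $K^m$ as a subset of sheet 0.

The *clusters* of a tuple over $\mathbb X$ are the maximal sets of indices whose entries lie in one sheet. A tuple in one sheet has a *column* at each coordinate, and a column is *live* if it is not constant. The *norm* $\|\bar x\|$ is the number of live columns, summed over the clusters.

Consider two tuples, each lying in one sheet. They are *alike* if their live columns can be paired off so that paired columns differ by an isometry of $K$. They are *separated* if their sheets differ, or if there are $T+1$ coordinates at which each tuple is constant and the two constants differ.

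Write $\bar x\sqsubseteq\bar x'$ if

1. for each cluster $I$ of $\bar x$, the subtuple $\bar x'_I$ lies in one sheet, and $\bar x_I,\bar x'_I$ are alike; and
2. for distinct clusters $I,J$ of $\bar x$, the subtuples $\bar x'_I,\bar x'_J$ are separated.

Thus $\bar x'$ may replace infinite distances of $\bar x$ by large finite ones. Separating coordinates are live columns of the combined tuple, so separation passes between alike tuples. The following properties are now immediate.

- **(P1)** $\sqsubseteq$ is a preorder, and it passes to corresponding subtuples, with reordering and repetition allowed.
- **(P2)** Related tuples satisfy the same constraints with thresholds at most $T$.
- **(P3)** If $\bar x\sqsubseteq\bar x'$, then $\bar x$ has at least as many clusters as $\bar x'$. If the numbers are equal, then also $\bar x'\sqsubseteq\bar x$.

We identify tuples related in both directions. Facts with the same predicate are ordered by their arguments.

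**Lemma 5 (extension).** *Let $\bar x\bar y$ have length at most $k$, and let $\bar x\sqsubseteq\bar x'$. Then $\bar x\bar y\sqsubseteq\bar x'\bar y'$ for some $\bar y'$. If $\bar x'$ lies in $K^m$ and $m\ge\|\bar x\bar y\|+k(T+1)$, then $\bar y'$ can be chosen in $K^m$.*

*Proof.* We begin with the second statement. Suppose that some cluster of $\bar x\bar y$ misses $\bar x$. There are at least $k(T+1)$ coordinates at which $\bar x'_I$ is constant for every cluster $I$ of $\bar x$. Allot $T+1$ of them to each $I$, and choose a point of $K^m$ that differs from each $\bar x'_I$ on its allotment. Add this point to $\bar x'$, and move one entry of the missed cluster from $\bar y$ to $\bar x$. By repeating this step, we may assume that every cluster meets $\bar x$.

For each pair of clusters of $\bar x$, reserve $T+1$ coordinates that separate them in $\bar x'$. Let $C$ be a cluster of $\bar x\bar y$ and $I$ its part in $\bar x$. At most $k(T+1)$ coordinates are reserved for pairs involving $I$. We define the new entries of $C$ column by column.

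- A column that is live on $I$ is paired with a column of $\bar x'_I$ by an isometry. Apply that isometry to the whole column.
- A live column that is constant on $I$ receives its own coordinate, one that is not reserved for $I$ and at which $\bar x'_I$ is constant. The bound on $m$ leaves enough such coordinates. By transitivity, some isometry carries the first constant to the second. Apply it to the whole column.
- At every other coordinate, extend the constant column of $\bar x'_I$.

The new tuple and $(\bar x\bar y)_C$ are alike. The new tuple is constant at the coordinates reserved for $I$, so all separations persist.

For the first statement, apply this construction with large $m$ in each sheet used by $\bar x'$. Place the clusters that miss $\bar x$ in distinct unused sheets. ∎

**Lemma 6 (splitting).** *Put $g(B)=k^k(B+kT)$. For every $B\in\mathbb N$ and every tuple $\bar t$ of length at most $k$, there is $\bar t^*\sqsubseteq\bar t$ of norm at most $g(B)$ with the following property. If $\|\bar z\|\le B$ and $\bar z$ lies below a subtuple of $\bar t$, then it lies below the corresponding subtuple of $\bar t^*$.*

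*Proof.* Let $r_0=B$ and $r_{j+1}=kr_j+T$. Let $H_j$ be the graph that joins two indices when their entries share a sheet and differ in at most $r_j$ coordinates. For some $j<k$, the graphs $H_j$ and $H_{j+1}$ have the same components. Form $\bar t^*$ by moving each component to its own sheet.

Every live column of a component changes along an edge of a spanning tree. Hence $\|\bar t^*\|\le kr_j\le g(B)$. Entries of two components that shared a sheet differ in more than $kr_j+T$ coordinates, of which at most $kr_j$ are live in either component. So the components were separated, and $\bar t^*\sqsubseteq\bar t$.

Finally, a cluster of $\bar z$ corresponds to entries of $\bar t$ that differ pairwise in at most $B$ coordinates. These entries lie in one component. Moving whole components to different sheets destroys no separation. ∎

### 6.2. The Procedure and Its Termination

Let $W_0$ contain all facts over $\mathbb X$, and let $W_{i+1}$ contain the facts supported by $W_i$. These sets decrease, and each of them contains every solution.

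**Proposition 7.** *For fixed $K$ as above, the following problem is in Ackermann: given a program without constants and a fact whose arguments lie in sheet 0, does some solution over $\mathbb X$ contain the fact? If one does, then so does a solution over some $K^m$.*

*Proof.* **Representation.** By induction, Lemma 5, (P1) and (P2) show that each $W_i$ is upward closed. Put $B_0=g(0)$ and $B_{i+1}=g(B_i)$. We claim that every fact of $W_i$ lies above a fact of $W_i$ of norm at most $B_i$. For $i=0$ this follows from Lemma 6.

For the step, take a clause instance that supports a given fact of $W_{i+1}$, and let $\bar t$ list the values of its variables. Each body fact lies above a fact of $W_i$ of norm at most $B_i$. Apply Lemma 6 with $B=B_i$. The instance given by $\bar t^*$ still has a true constraint and body facts in $W_i$. This proves the claim in a stronger form:

> $(*)$ Every fact of $W_{i+1}$ lies above the head of a clause instance that has a true constraint, body facts in $W_i$, and norm at most $B_{i+1}$.

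Each predicate has at most $k^k(B+1)^{k|K|^k}$ facts of norm at most $B$, up to identification. So $W_i$ is described by its finitely many minimal facts. By $(*)$, we can compute those of $W_{i+1}$ by enumerating the instances of norm at most $B_{i+1}$. This takes time elementary in $B_{i+1}$ and the size of the program. We stop when $W_{i+1}=W_i$.

**Termination.** Let $v_i=(m_k,\dots,m_0)$, where $m_j$ counts the minimal facts of $W_i$ with $j$ clusters. Suppose $W_{i+1}\ne W_i$, and choose $f\in W_i\setminus W_{i+1}$ with the largest possible number $j$ of clusters.

The two sets agree on facts with more than $j$ clusters. By (P3), they have the same minimal facts of this kind, and every minimal fact of $W_{i+1}$ with $j$ clusters is minimal in $W_i$. Moreover, $f$ is minimal in $W_i$: a fact of $W_i$ strictly below it would lie in $W_{i+1}$, which is upward closed. Therefore $v_{i+1}<v_i$ lexicographically.

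The entries of $v_i$ are at most $n^{i+1}$ for some $n$ elementary in the size of the program. By (R2), the procedure stops in Ackermannian time. Its result $W=W_i=W_{i+1}$ is the greatest solution, and its minimal facts decide membership in it.

**Finite solutions.** Take $m\ge B_{i+1}+k(T+1)$, large enough that $K^m$ contains the given arguments. Let $P(\bar x')\in W$ have its arguments in $K^m$. By $(*)$, there is an instance $\bar x\bar y$ of norm at most $B_{i+1}$, with a true constraint, body facts in $W$, and $\bar x\sqsubseteq\bar x'$. Lemma 5 gives $\bar y'$ in $K^m$ with $\bar x\bar y\sqsubseteq\bar x'\bar y'$. This new instance supports $P(\bar x')$ by facts of $W$ over $K^m$. So those facts form a solution. ∎

## 7. Reasoning for Guarded GGDs

We study two problems from [2].

- *Satisfiability:* does a finite set $\Sigma$ of GGDs hold in some graph in which each of its source patterns has a match?
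- *Implication:* does a GGD $\sigma$ hold in every graph in which $\Sigma$ holds?

**Theorem 1.** *Fix a cost table $w$, and interpret $\delta$ as its edit distance.*

1. *If $w$ is balanced, satisfiability and implication for guarded GGDs are Ackermann-complete. Their answers do not change if infinite graphs are allowed.*
2. *Otherwise, satisfiability for guarded GGDs is r.e.-complete and implication is co-r.e.-complete.*

*All lower bounds hold for simple GGDs.*

In the second case, the valid implications are not recursively enumerable. So no chase or other effective proof system is both sound and complete for them.

### 7.1. The Upper Bound

A *witness* is a graph that establishes satisfiability or refutes an implication.

**Lemma 8.** *Let $w$ be indel-free. From an instance of either problem for guarded GGDs, one can compute in primitive recursive time a program without constants such that:*

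1. *if the instance has a finite or infinite witness, the program is solvable;*
2. *if the program is finitely solvable, the instance has a finite witness.*

*Proof.* **A common form.** In both problems, a witness is a model of $\Sigma$ that matches certain *required* patterns and avoids at most one *forbidden* pattern, where all constraints on these patterns are confined to cells. For satisfiability this is the definition. For implication, put a fresh label on the centre of the shared cell on both sides of $\sigma$. Then require its source and forbid its target, each with its constraints.

Let $\ell$ be the total number of variables in the instance, and $T$ its largest threshold. A string is *short* if it is no longer than some constant, and *long* otherwise. Short and long strings are at infinite distance. We introduce a new label $M_\tau$ for each $\tau\in\Sigma$, and ignore all other labels and attributes that are not mentioned.

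**Codes.** The *sketch* of a graph with at most $\ell$ objects records its structure and labels, its missing attributes, and its short values. For each pair of long values, it records their distance or the fact that this distance exceeds $T$. There are finitely many sketches, and a sketch determines the truth of each constraint on its objects.

Consider trees whose nodes carry sketches, and in which each child identifies one of its cells with a cell of its parent that has the same sketch. Gluing along these cells gives a graph. Every cell of this graph lies within one node, so the constraints can be evaluated on it. Such a tree is a *code* if:

- the root contains matches of the required patterns;
- for each object $o$ labelled $M_\tau$ at a node, some child is glued along the cell with centre $o$ and matches the target of $\tau$ at $o$;
- in the glued graph, every match of the source of $\tau$ sends the centre of the shared cell to an object labelled $M_\tau$;
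- the glued graph has no match of the forbidden pattern.

Here matches must satisfy the accompanying constraints. The glued graph of a code meets all the conditions on a witness.

We pad trees with empty nodes to degree $\ell|\Sigma|+1$. Being a code is expressible in MSO, so (R3) gives an automaton for it. Delete the states with empty language. If a tree now has any run, accepting or not, then each finite prefix of the tree extends to a code. A tree that is not a code fails within a finite prefix. Hence the codes are exactly the trees that have a run.

**The program.** Take a predicate $P_{q,s}$ for each state $q$ and node label $s$, with one argument for each attribute holding a long value in $s$. Add a clause for each transition from $(q,s)$ and each compatible choice of child labels. Its constraint asserts the distances recorded in $s$. Its body calls the predicates of the children, passing on the variables of the glued cells and using new variables otherwise. Finally, add $\mathsf{Start}\Leftarrow P_{q,s}(\bar x)$ for every initial state $q$ and every $s$.

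**Proof of 1.** In a witness $G$, put $M_\tau$ on exactly the images of the shared centre under source matches of $\tau$. Build a tree whose root is the image of the required matches. Give each node, for each of its marked objects, a child that is the image of a corresponding target match.

The glued graph maps to $G$ by a homomorphism that is injective on cells and keeps labels and values unchanged. This map carries source matches and forbidden matches to matches of the same kind in $G$. So the tree is a code. A run on it, together with the values from $G$, yields a solution.

**Proof of 2.** Take a finite solution. Appending a common suffix to all values preserves distances, so we may assume that they are long. Unfolding supports from $\mathsf{Start}$ gives a code with actual values attached. Its glued graph is a witness that may be infinite but uses finitely many values.

The *colour* of an object consists of its labels and attribute values, so there are finitely many colours. View the witness as a structure on its vertices, with a unary relation for each vertex colour and a binary relation for each edge colour. Merging parallel edges of one colour is harmless, since no constraint relates two edges.

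Every constraint is determined by colours and by whether an edge is a loop. A constrained pattern therefore becomes a union of conjunctive queries, with inequalities only between the arguments of an edge atom. A guarded GGD becomes finitely many sentences $\neg\exists\bar x\,(\chi\wedge\neg\chi')$. In each of them, $\chi'$ has as free variables either one vertex or the arguments of an edge atom of $\chi$.

These sentences lie in guarded negation logic. So do the conditions on the required and forbidden patterns, and the statement that each vertex has exactly one colour. By (R4) they have a finite model, which is a finite witness. ∎

*Proof of Theorem 1, upper bounds.* Let $w$ be balanced. The product $K$ of Lemma 1 is then transitive. Sending each string of length $n$ through $\iota$ into sheet $n$ embeds $\Lambda^*$ isometrically in $\mathbb X$. Conversely, $K^m\subseteq\Lambda^{rm}$.

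By Lemma 8, any witness makes the program solvable over $\mathbb X$. By Proposition 7, solvability over $\mathbb X$ implies finite solvability over $\Lambda^*$, which by Lemma 8 gives a finite witness. These conditions are therefore equivalent, and Proposition 7 decides them in Ackermann.

For an arbitrary table, finite witnesses can be enumerated and checked. ∎

### 7.2. The Lower Bounds

**Lemma 9.** *Over any distance with at least two values, finite solvability of programs reduces in polynomial time to satisfiability, and to non-implication, for simple GGDs.*

*Proof.* We may assume that every predicate has a clause, if necessary one with a false constraint. Call a vertex $v$ *active* if it has a designated attribute $D$. The constraint $\delta(v.D,v.D)=0$ tests this.

Let $P$ have clauses $1,\dots,r$, written with common head variables. A first GGD says that an active vertex labelled $P$ has an attribute for each variable of these clauses, and further attributes $C_0,\dots,C_{r-1}$. The vertex *selects* the least $j\ge1$ with $C_j=C_0$, or $r$ if there is no such $j$. Selecting a given clause is a conjunction of constraints, so it can be tested in a source.

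For each clause, further GGDs impose two requirements on an active $P$-vertex that selects it. The vertex must satisfy the constraint of the clause. For each body atom $P_i(\bar z_i)$, it must also have an edge to an active $P_i$-vertex whose arguments equal its own values of $\bar z_i$.

The active vertices of a finite model spell out a finite solution. Conversely, a finite solution gives a model with one vertex per fact.

For satisfiability, add a GGD saying that every $\mathsf{Start}$-vertex is active. Inactive vertices supply matches for the other source patterns. For non-implication, let $\sigma$ say that every active $\mathsf{Start}$-vertex satisfies $\delta(v.D,v.D)>0$. ∎

**Counters.** A *counter of height $N$* is a program with predicates $\mathsf{Zero}(\bar o)$ and $\mathsf{Dec}(\bar o,\bar x,\bar x')$ that has two properties.

- *Soundness.* For each solution $S$ and each $\mathsf{Zero}(\bar o)\in S$, there is a partial map $\mathrm{val}$ from tuples to $\mathbb N$ with $\mathrm{val}(\bar o)=0$ such that the following holds. If $\mathsf{Dec}(\bar o,\bar x,\bar x')\in S$ and one of $\bar x,\bar x'$ has a value, then both do, and $\mathrm{val}(\bar x)=\mathrm{val}(\bar x')+1$.
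- *Completeness.* For some tuples $\bar e_0,\dots,\bar e_N$, a finite solution contains $\mathsf{Zero}(\bar e_0)$ and $\mathsf{Dec}(\bar e_0,\bar e_c,\bar e_{c-1})$ for all $1\le c\le N$.

A counter is *unbounded* if it has every height.

**Lemma 10.** *From a counter and a counter machine $M$, one can construct a program in polynomial time with two properties. If it is finitely solvable, then $M$ halts. If $M$ halts within $N$ steps and the counter has height $N$, then it is finitely solvable.*

*Proof.* Let $M$ have $d$ registers. For each state $q$, use a predicate $\mathsf{Run}_q(\bar o,\bar x_1,\dots,\bar x_d,\bar t)$, where $\bar t$ counts steps. Begin with

$$\mathsf{Start}\Leftarrow\mathsf{Zero}(\bar o),\ \mathsf{Run}_{q_0}(\bar o,\dots,\bar o).$$

Each instruction gives clauses that call the next state with updated arguments. An increment uses $\mathsf{Dec}(\bar o,\bar x_i',\bar x_i)$. A test gives one clause with the constraint $\bar x_i=\bar o$, and one that decrements using $\mathsf{Dec}(\bar o,\bar x_i,\bar x_i')$. Each of these clauses also increments $\bar t$. The halting state has a clause with an empty body.

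By soundness, following supports from $\mathsf{Start}$ traces the true run of $M$. The value of $\bar t$ grows at each step, so in a finite solution this run must halt. Conversely, completeness represents any halting run of at most $N$ steps. ∎

**Lemma 11.** *Every table with indels has an unbounded counter.*

*Proof.* Let $n_0=2\beta+2$, and use tuples of four strings. For even $n\ge n_0$ and any rungs $R_n,R_{n+1}$, put $\mathrm{val}(R_nR_{n+1})=(n-n_0)/2$. The clause for $\mathsf{Zero}$ equates $\bar o$ with the constants $(u_{n_0},v_{n_0},u_{n_0+1},v_{n_0+1})$.

The clause for $\mathsf{Dec}(\bar o,\bar x,\bar x')$ says that $\bar x'\bar x$ has the distance matrix of $R_{n_0},\dots,R_{n_0+3}$, and that the first entry of $\bar x$ is neither $u_{n_0}$ nor $v_{n_0}$.

If $\bar x'$ has a value, apply Lemma 4 twice with $s=1$. If $\bar x$ has a value, that value is positive, and we apply Lemma 4 twice with $s=-1$. This proves soundness. Completeness follows from the periodicity of the distance matrices. ∎

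For indel-free tables, we represent a number by a single string. Given a string $o$, let $\mathrm{val}(x)$ be the number of slots in which $x$ differs from $o$, provided that $|x|=|o|$. The clause for $\mathsf{Zero}(o)$ has an empty body.

Call a triple $(o,x,x')$ *correct* if its strings have the same length, $x$ and $x'$ differ in exactly one slot, and $x'$ agrees with $o$ in that slot. In that case $\mathrm{val}(x)=\mathrm{val}(x')+1$. Lemma 2 gives two rules.

- **(C1)** If $\mathrm{Ln}(x,x')$ and $x'=o$, then $(o,x,x')$ is correct.
- **(C2)** If $\mathrm{Sq}(x,x',y,y')$ and $(o,y,y')$ is correct, then $(o,x,x')$ is correct.

So a decrement can be certified by carrying it along squares until it reaches $o$. The difficulty is that support may be circular, and we must force this walk to end.

For completeness we take $e_c=a^cb^{N-c}$ and $o=e_0$. A pair $(x,x')$ in $\{a,b\}^N$ has *depth* $d$ if $x'$ arises from $x$ by changing one $a$ to $b$, and $x'$ has $d$ letters $a$. A pair of depth 0 satisfies the premise of (C1). If $d>0$, changing another $a$ to $b$ in both strings gives a pair $(y,y')$ of depth $d-1$ with $\mathrm{Sq}(x,x',y,y')$.

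**Lemma 12.** *Every unbalanced indel-free table has an unbounded counter.*

*Proof.* Choose the maximal atom $A$ and the letters $a,b$ so that no isometry of $A$ sends $a$ to $b$. Use the clauses

$$\mathsf{Dec}(o,x,x')\Leftarrow\mathrm{Ln}(x,x'),\ x'=o;\qquad
\mathsf{Dec}(o,x,x')\Leftarrow\mathrm{Sq}(x,x',y,y'),\ \mathsf{Dec}(o,y,y').$$

The preceding paragraph proves completeness for every $N$.

For soundness, let $\mu(x)$ count the slots in which $x$ holds the image of $a$ under some isometry from $A$ onto the factor of that slot. Suppose that $\mathrm{Sq}(x,x',y,y')$ holds. By Lemma 2(i), $y$ arises from $x$ by changing one slot from $\theta(a)$ to $\theta(b)$, for such an isometry $\theta$. The choice of $a,b$ gives $\mu(y)=\mu(x)-1$. Induction on $\mu(x)$, using (C1) and (C2), shows that every $\mathsf{Dec}$-fact in a solution is correct. ∎

This argument is unavailable for balanced tables. We instead time each walk with a clock, whose own decrements are certified by walks with less time.

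**Lemma 13.** *For every fixed indel-free table and every $k\ge1$, one can construct a counter of height $F_k(1)-1$ in time polynomial in $k$.*

*Proof.* Choose any maximal atom $A$ and distinct $a,b\in A$. The clock is a tuple $\bar c=(c_1,\dots,c_k)$ of strings. For $1\le i\le k+1$, take the clause

$$\mathsf{Walk}_i(o,x,x',\bar c)\Leftarrow\mathrm{Ln}(x,x'),\ x'=o,$$

and, for each $1\le j<i$, the clause

$$\begin{aligned}\mathsf{Walk}_i(o,x,x',\bar c)\Leftarrow{}&\mathrm{Sq}(x,x',y,y'),\ c_1'=c_1,\dots,c_{j-1}'=c_{j-1},\\&\mathsf{Walk}_j(o,c_j,c_j',\bar c),\ \mathsf{Walk}_{k+1}(o,y,y',\bar c').\end{aligned}$$

Finally, add $\mathsf{Dec}(o,x,x')\Leftarrow\mathsf{Walk}_{k+1}(o,x,x',\bar c)$.

**Soundness.** We show that $(o,x,x')$ is correct for every fact $\mathsf{Walk}_i(o,x,x',\bar c)$ in a solution. The proof is by lexicographic induction on $(\mathrm{val}(c_1),\dots,\mathrm{val}(c_k),i)$, reading undefined values as $\infty$.

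For the first clause, use (C1). In the second clause, $(o,c_j,c_j')$ is correct by induction, because the clock is the same and $j<i$. The value vector of $\bar c'$ is therefore smaller than that of $\bar c$. By induction $(o,y,y')$ is correct, and (C2) applies.

**Legal clocks.** We define the *legal* vectors in $\mathbb N^k$ by recursion along the lexicographic order. For $1\le i\le k+1$, let $\rho_i(v)$ count the legal vectors whose first $i-1$ entries are lexicographically smaller than those of $v$. Thus $\rho_1(v)=0$, and $\rho_{k+1}(v)$ counts all legal vectors below $v$. Declare $v$ legal if

$$v_j\le1+\rho_j(v)\qquad\text{for } j=1,\dots,k.$$

Suppose that a prefix of length $k-i$ of a legal vector is preceded by $t$ legal vectors. We claim that exactly $F_i(t+1)-1$ legal vectors precede or extend it. For $i=0$, this number is $t+1$, as required. For $i>0$, the next entry takes the $t+2$ values $0,\dots,t+1$. Applying the induction hypothesis to each in turn gives

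$$F_{i-1}^{\,t+2}(t+1)-1=F_i(t+1)-1.$$

Taking the empty prefix, we see that there are $N=F_k(1)-1$ legal vectors. All their entries are at most $N$.

**Completeness.** Write $\bar e_v=(e_{v_1},\dots,e_{v_k})$. Let $S$ contain all facts $\mathsf{Walk}_i(e_0,x,x',\bar e_v)$ in which $v$ is legal and $(x,x')$ has depth at most $\rho_i(v)$. We check that this finite set is a solution. Facts of depth 0 are supported by the first clause.

For a fact of positive depth, we have $\rho_i(v)\ge1$. Let $v'$ be the largest vector counted by $\rho_i(v)$, so that $\rho_{k+1}(v')=\rho_i(v)-1$. Let $j<i$ be the first index at which $v'$ differs from $v$. The vector $(v_1,\dots,v_{j-1},v_j-1,0,\dots,0)$ is legal, so maximality of $v'$ gives $v'_j=v_j-1$.

Use the second clause with $\bar c'=\bar e_{v'}$ and a pair $(y,y')$ whose depth is one less than that of $(x,x')$. The first body fact has depth $v_j-1\le\rho_j(v)$. The second has depth at most $\rho_i(v)-1=\rho_{k+1}(v')$. Both lie in $S$.

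The largest legal vector has $\rho_{k+1}=N-1$. So $S$ supports $\mathsf{Dec}(e_0,e_c,e_{c-1})$ for all $1\le c\le N$, and we add these facts and $\mathsf{Zero}(e_0)$ to $S$. ∎

*Proof of Theorem 1, lower bounds.* If $w$ is not balanced, Lemma 11 or Lemma 12 gives an unbounded counter. Lemmas 10 and 9 then reduce halting to satisfiability and to non-implication for simple GGDs.

If $w$ is balanced, take a pair $(M,n)$ from (R1) and apply Lemma 13 with $k=n+1$. Since $F_n(1)\ge n+2$, the resulting height is $F_n(F_n(1))-1\ge F_n(n)$. Lemmas 10 and 9 give Ackermann-hardness of both problems. ∎

### 7.3. Other Similarity Measures

Below, sets are finite subsets of a countably infinite universe. For Jaccard distance, $1-|x\cap y|/|x\cup y|$, we allow rational thresholds and put $\delta(\emptyset,\emptyset)=0$.

**Theorem 2.** *Satisfiability and implication for guarded GGDs are Ackermann-complete for the distance $|x\mathbin\triangle y|$ on finite sets. They are undecidable for Jaccard distance, and for $|x-y|$ on $\mathbb Z$, $\mathbb Q$ or $\mathbb R$. All lower bounds hold for simple GGDs.*

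*Proof.* **Symmetric difference.** This space is sheet 0 of $\mathbb X$ for $K=\{0,1\}$. In the proof of Lemma 8, treat every value as long, so that no suffix is needed. Let sketches also record distances to the constants, up to $T$. Give every predicate, including $\mathsf{Start}$, extra arguments that stand for the constants $\bar c$ and are passed on unchanged. Applying Proposition 7 to the fact $\mathsf{Start}(\bar c)$ gives the upper bound.

The lower bound transfers from binary Hamming distance. The programs of Lemma 13 contain no constants, and their intended solutions use strings of one length. Conversely, any finitely many finite sets are isometric to binary strings of one length.

**Jaccard distance.** Let $\mathsf{Zero}$ equate $o$ with a constant singleton. Put $\mathrm{val}(x)=\log_2|x|$ when $|x|$ is a power of two, and use

$$\mathsf{Dec}(o,x,x')\Leftarrow\delta(x,x')=\tfrac12,\ \delta(x,z)=\tfrac12,\ \delta(x',z)=1.$$

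The sets $x'$ and $z$ are disjoint. Each contains at least half of $x$, and contains exactly half only if it is a subset of $x$. So the constraint says exactly that $x'$ and $z$ split a nonempty set $x$ into equal halves. This is an unbounded counter.

**Numbers.** Let $\mathsf{Zero}$ equate $\bar o$ with $(0,1)$, and put $\mathrm{val}(c,c+1)=c$ for $c\in\mathbb N$. Let $\mathsf{Dec}(\bar o,\bar x,\bar x')$ require

$$x_2'=x_1,\quad x_1\ne0,\quad\delta(x_1,x_2)=\delta(x_1',x_2')=1,\quad\delta(x_1',x_2)=2.$$

This is again an unbounded counter. In the last two cases, Lemmas 10 and 9 give undecidability. ∎

## 8. Conclusion and Future Work

For guarded GGDs over an integer metric cost table, the table alone determines whether reasoning is decidable. Balanced tables admit a complete algorithm that needs no terminating chase, and no primitive recursive algorithm exists for them. Every other table makes reasoning undecidable, even for simple GGDs.

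Our Ackermann lower bound uses a growing number of attributes, so the exact complexity for a fixed number remains open. We have also not classified edit distances with transpositions, or rule sets that apply several different distances to the same attribute.
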